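# The sharp isometry threshold for polynomial-time sparse recovery with unit spectral norm dictionaries, under randomised ETH

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how well conditioned the $2m$-column submatrices of a unit spectral norm dictionary must be for some polynomial-time algorithm to recover every $m$-sparse vector from exact data. Davies and Gribonval answered this question for $\ell^1$ minimisation, where the critical value of the smallest squared singular value $\sigma^2_{2m}$ is $3-2\sqrt2\approx0.172$.

We identify the critical value $\sigma_*^2$ for all polynomial-time algorithms together. It is given by a variational formula involving a scalar Gaussian variable, and it lies between $1/20$ and $2/15$. For each $\sigma^2>\sigma_*^2$ we give a deterministic algorithm that succeeds whenever $\sigma^2_{2m}\ge\sigma^2$. Its running time is polynomial, with a degree depending on $\sigma$. For each $\sigma^2<\sigma_*^2$ we show that no polynomial-time algorithm has this guarantee, unless the randomised exponential time hypothesis (ETH) fails.

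For these dictionaries, the worst case guarantee of $\ell^p$ minimisation can therefore be matched in polynomial time when $p\ge5/6$. Under the same hypothesis it cannot be matched when $p\le1/3$.

**Key-words:** underdetermined linear system, sparse representation, restricted isometry property, tight frame, nonconvex optimisation, computational threshold.

## 1 Introduction and state of the art

This paper is about the conditions on a dictionary $\Phi$ under which the sparsest solution of $x=\Phi y$ can be computed efficiently. Sharp isometry conditions are known for particular cost functions. They leave open whether another efficient method could do better than $\ell^1$ minimisation, and whether any efficient method could do as well as nonconvex $\ell^p$ minimisation. We treat both questions in the setting of Davies and Gribonval [9], where the dictionary is not allowed to amplify any vector.

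Our argument has two halves:

- we design an algorithm that can only stall if the null space contains a Gaussian vector with the same variance profile as the current error, and we show that good isometry constants exclude this;
- we construct computationally hard dictionaries whose null spaces contain, apart from the error, only vectors of this Gaussian kind.

The two halves lead to the same constant.

### 1.1 Notations

The dictionary $\Phi$ has $N$ columns and null space $\mathcal N(\Phi)$. Unmarked norms are Euclidean for vectors and spectral for matrices. The vector $z_I$ agrees with $z$ on $I$ and vanishes elsewhere. For $\|\Phi\|\le1$, the asymmetric isometry constant of [9] is
$$\sigma^2_{2m}(\Phi)=\min\{\|\Phi w\|^2:\ \|w\|=1,\ w\text{ is }2m\text{-sparse}\}.$$
The usual restricted isometry constant is written $\delta_{2m}$.

We call $\mathrm{Rec}(\sigma^2)$ the following problem. The input consists of $m$, a rational matrix $\Phi$ and a rational vector $x=\Phi y$. It is promised that $\|\Phi\|\le1$, that $\sigma^2_{2m}(\Phi)\ge\sigma^2$ and that $y$ is $m$-sparse. The task is to return $y$, which is unique as soon as $\sigma>0$.

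The randomised exponential time hypothesis (rETH) states that, for some $c>0$, no bounded-error randomised algorithm decides 3-SAT with $n$ variables in time $O(2^{cn})$.

### 1.2 Known conditions for efficient sparse recovery

By [9, Theorem 3], $\ell^p$ minimisation recovers all $m$-sparse vectors for a unit spectral norm dictionary if $\sigma^2_{2m}>\sigma^2(p)$, where
$$\sigma^2(p)=1-\frac{2\eta_p}{2-p},\qquad \eta_p^{2/p}+1=\frac2p(1-\eta_p).\tag{1}$$
This is sharp. We have $\sigma^2(1)=3-2\sqrt2$, and $\sigma^2(p)$ decreases to zero with $p$. The same paper shows that a large class of reweighted $\ell^1$ schemes gains nothing over $p=1$ in this worst case sense. The corresponding sharp bounds on $\delta_{2m}$ were proved by Cai and Zhang [6] for $p=1$, where the value is $1/\sqrt2$, and by Zhang and Li [20] for $p<1$.

Lower bounds against all efficient algorithms come in several forms.

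1. Sparse approximation with arbitrary dictionaries is NP-hard [17].
2. The dependence of efficient regression on conditioning is studied in [12, 21]. Lin, Mirrokni and Woodruff [16] show, under a small-set expansion hypothesis, that it is unavoidable in sparse least squares.
3. Approximating how concentrated the vectors of a subspace can be is hard, for the $2\to4$ norm [2] and for the $\ell^2/\ell^1$ ratio [4].

These results do not locate a threshold for exact recovery under an isometry promise.

### 1.3 Contributions

The constant $\sigma_*^2$ is defined by formula (3) below.

**Theorem 1.** For every $\sigma^2>\sigma_*^2$, the problem $\mathrm{Rec}(\sigma^2)$ has a deterministic polynomial-time algorithm. The degree of the polynomial depends on $\sigma$.

**Theorem 2.** Assume rETH. For every $0<\sigma^2<\sigma_*^2$, no randomised polynomial-time algorithm solves $\mathrm{Rec}(\sigma^2)$ with probability $2/3$. This remains true when $\Phi$ is an orthogonal projector with $\dim\mathcal N(\Phi)<m$.

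**Proposition 1.** $1/20\le\sigma_*^2\le2/15$.

Since $2/15<3-2\sqrt2$, efficient recovery extends strictly beyond the $\ell^1$ bound. We can also compare the threshold with the curve (1).

**Corollary 1.** For $5/6\le p\le1$, a polynomial-time algorithm recovers all $m$-sparse vectors for all unit spectral norm dictionaries with $\sigma^2_{2m}>\sigma^2(p)$. For $0<p\le1/3$ there is no such algorithm, assuming rETH.

Call $\Phi$ *tight* if $\Phi^T\Phi$ is a multiple of an orthogonal projector, and put
$$\delta_*=\frac{1-\sigma_*^2}{1+\sigma_*^2}\in\Big[\frac{13}{17},\frac{19}{21}\Big].$$

**Corollary 2.** Consider tight dictionaries with $\dim\mathcal N(\Phi)<2m$ and $\delta_{2m}\le\delta$. Recovery of all $m$-sparse vectors is possible in polynomial time if $\delta<\delta_*$. Assuming rETH, it is impossible if $\delta>\delta_*$.

The general pattern, in which a Gaussian analysis of a semidefinite relaxation is matched by a hardness reduction, comes from Raghavendra's work on constraint satisfaction [18].

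Section 2 defines $\sigma_*^2$. Sections 3 and 4 prove Theorems 1 and 2. Section 5 estimates the constant and derives the corollaries, and Section 6 discusses what remains open.

## 2 An isometry measure for hidden null vectors

Let $T(z)$ be the energy of $z$ outside its $2m$ largest entries. We have
$$T(z)=\max_{\tau\ge0}\big(F_\tau(z)-2m\tau^2\big),\qquad F_\tau(z)=\sum_i\min(z_i^2,\tau^2),\tag{2}$$
with the maximum attained at the $2m$-th largest magnitude. The next observation is a variant of [9, Propositions 2 and 3].

**Proposition 2 (Only the null space matters).** Let $Q$ be the orthogonal projector onto $\mathcal N(\Phi)^\perp$. If $\|\Phi\|\le1$ then $\sigma^2_{2m}(Q)\ge\sigma^2_{2m}(\Phi)$. Moreover, for $\sigma\le1$, we have $\sigma^2_{2m}(Q)\ge\sigma^2$ if and only if $T(z)\ge\sigma^2\|z\|^2$ for all $z\in\mathcal N(\Phi)$.

*Proof.* The first claim follows from $\|\Phi w\|=\|\Phi Qw\|\le\|Qw\|$. Both conditions in the second claim say that $\langle z,w\rangle^2\le(1-\sigma^2)\|z\|^2\|w\|^2$ for every null vector $z$ and every $2m$-sparse $w$. ∎

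**Definition 1 (The threshold).** A *law* is a finitely supported random pair $(\theta,Y)$ with $Y$ real. Let $Z$ be an independent standard Gaussian variable and set
$$\xi=Y-\mathbb E[Y\mid\theta],\qquad s^2=\mathbb E[\xi^2\mid\theta],\qquad X_\varphi=\xi\cos\varphi+sZ\sin\varphi .$$
Taking the supremum over all laws with $\mathbb E\xi^2>0$, we define
$$\sigma_*^2=\sup_{(\theta,Y)}J(\theta,Y),\qquad J(\theta,Y)=\min_\varphi\max_{\tau\ge0}\frac{\mathbb E\min(X_\varphi^2,\tau^2)-2\tau^2\,\mathbb P(Y\ne0)}{\mathbb E\xi^2}.\tag{3}$$

One should think of $Y$ as a typical coefficient, of $\theta$ as what an algorithm knows about it, and of $\xi$ as the error. Suppose that $\theta$ is constant, that $Y\in\{0,1\}$ has odds $\eta\le1$, and that only $\varphi=0$ is allowed. The quotient is then $\eta(1-\eta)/(1+\eta)$, whose maximum is $3-2\sqrt2$. This is the extremal null vector of [9].

That vector spans the whole null space, so it is easy to find. To be hidden it must be accompanied by many other null vectors, as in the planted sparse vector problem [10]. The term $sZ$ in (3) accounts for them.

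## 3 Dictionaries where efficient recovery succeeds

Fix $\sigma^2>\sigma_*^2$ and write $V=\mathcal N(\Phi)$. Theorem 1 will be obtained by iterating the following step.

**Proposition 3 (Refinement).** Fix $\eta>0$. Given an instance of $\mathrm{Rec}(\sigma^2)$ and a vector $w$ with $\|y-w\|\le1$, one can compute in polynomial time a list of vectors, one of which is within $\eta$ of $y$.

The proof needs some definitions and two lemmas. Put $h=y-w$ and
$$W=\{(t,th+z):t\in\mathbb R,\ z\in V\}\subset\mathbb R^{1+N}.$$
This subspace can be computed from the input. A *state* is a positive semidefinite matrix of trace one with range in $W$. The unknown target state is $X_*=c\,(1,h)(1,h)^T$, where $c=1/(1+\|h\|^2)\ge1/2$.

A state with $X_{00}\ge1/3$ can be written as
$$X=X_{00}\begin{pmatrix}1&u_0^T\\u_0&u_0u_0^T+\Sigma\end{pmatrix}.$$
It defines an estimate $u=w+u_0$, an error $\xi=y-u\in V$, and a covariance $\Sigma\succeq0$ with range in $V$. Put $s_i=\Sigma_{ii}^{1/2}$. The trace condition gives $\|u_0\|^2+\operatorname{tr}\Sigma\le2$, and hence $\|\xi\|\le3$.

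Let $\gamma>0$ be small. Let $I_0$ be the set of indices with $\max(|u_i|,s_i)>1/(\gamma\sqrt m)$, and let $I_1$ be its complement. Split $I_1$ into $O(\gamma^{-8})$ *classes*, according to the cell containing $(u_i,s_i)$ in a square grid of mesh $\gamma^3/\sqrt m$. Let $\mathrm{Av}$ denote averaging over each class, and put $e=u_{I_1}-\mathrm{Av}\,u_{I_1}$. Choose a unit vector $a_0$ with $a_0^T\Sigma a_0\ge\|\Sigma\|/2$.

With $C=(-u_0,\ \mathrm{Id})$ and $e_0=(1,0,\dots,0)^T$, the *tests* of $X$ are the following matrices:

- $e_0e_0^T$;
- the symmetric part of $e_0a^TC$, where $a$ is $a_0$, or $e/\|e\|$ if $e\neq0$, or the normalised indicator of a class;
- $C^TDC$, where $D$ is $a_0a_0^T$ or the coordinate projector onto $I_0$ or onto a class.

A state with $X_{00}<1/3$ has only the first test. All tests have norm at most $3$ and can be computed without knowing $y$. We say that $X$ is *$\varepsilon$-calibrated* if $|\langle A,X_*-X\rangle|\le\varepsilon$ for each of its tests $A$. This notion is adapted from multicalibration [13, 15]. The tests involving $a_0$ remove global correlation, in the spirit of [3].

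**Lemma 1 (Calibrated states are accurate).** If $\varepsilon$ is small enough in terms of $\gamma$, every $\varepsilon$-calibrated state has $X_{00}\ge1/3$ and
$$(\sigma^2-\sigma_*^2)\|\xi\|^2=O(\gamma),$$
with an absolute implied constant.

*Proof.* The three kinds of discrepancy $\langle A,X_*-X\rangle$ are
$$c-X_{00},\qquad c\langle a,\xi\rangle,\qquad c\,\xi^TD\xi-X_{00}\operatorname{tr}(D\Sigma).$$
For $\varepsilon<1/6$ it follows that $X_{00}\ge1/3$ and that
$$|\langle a,\xi\rangle|\le2\varepsilon,\qquad|\xi^TD\xi-\operatorname{tr}(D\Sigma)|\le6\varepsilon\tag{4}$$
for all the listed $a$ and $D$. Applied to $a_0$, this gives $\|\Sigma\|=O(\varepsilon)$. From now on, any error that vanishes with $\varepsilon$ for fixed $\gamma$ is absorbed into $O(\gamma)$.

*The state is close to a law.* Put
$$\tilde\xi=y_{I_1}-\mathrm{Av}\,y_{I_1}=\xi_{I_1}-\mathrm{Av}\,\xi_{I_1}+e.$$
Since $y$ is $m$-sparse, $\|y_{I_1}\|_1\le\sqrt m\,(\gamma^{-1}+3)$. Since also $\|e\|_\infty\le\gamma^3/\sqrt m$, we get
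$$\|e\|^2=\langle u,e\rangle=\langle y,e\rangle-\langle\xi,e\rangle\le4\gamma^2+2\varepsilon\|e\|.$$
Together with (4), this gives $\|\tilde\xi-\xi_{I_1}\|=O(\gamma)$.

For $i\in I_1$, let $\tilde s_i$ and $\bar s_i$ be the root mean squares of $\tilde\xi$ and of $s$ over the class of $i$. Then $\|\tilde s-\bar s\|^2=\sum_I(\|\tilde\xi_I\|-\|s_I\|)^2$, where $I$ runs over the classes. By (4), $\|\tilde s-\bar s\|=O(\gamma)$.

Apply Definition 1 to the class $\theta$ and the coefficient $Y=y_i$ of a uniformly random $i\in I_1$. Let $m_1$ be the number of nonzero entries of $y_{I_1}$. We obtain an angle $\varphi$ such that, for all $\tau$,
$$\Psi_\tau(\tilde\xi,\tilde s):=\sum_{i\in I_1}\mathbb E\min\big((\tilde\xi_i\cos\varphi+\tilde s_iZ\sin\varphi)^2,\tau^2\big)\le2m_1\tau^2+\sigma_*^2\|\tilde\xi\|^2.\tag{5}$$
If $\tilde\xi=0$, any angle will do.

*A random null vector.* Let $g\sim N(0,\Sigma)$ and $z=\xi\cos\varphi+g\sin\varphi$, so that $z\in V$. Consider $\tau$ with $\gamma\le m\tau^2\le2/\gamma$.

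The function $\Psi_\tau^{1/2}$ is $1$-Lipschitz and vanishes at the origin. Hence $\Psi_\tau(\xi,\bar s)\le\Psi_\tau(\tilde\xi,\tilde s)+O(\gamma)$.

To replace $\bar s$ by $s$, write $\min(\alpha^2,\tau^2)=\alpha^2-(\alpha^2-\tau^2)_+$. The total second moment is unchanged, because $\|\bar s\|=\|s_{I_1}\|$. For the other term we use
$$|(\alpha^2-\tau^2)_+-(\beta^2-\tau^2)_+|\le\frac2\tau|\alpha-\beta|(\alpha^2+\beta^2)$$
and $|s_i-\bar s_i|\le\gamma^3/\sqrt m$. The change in $\Psi_\tau$ is therefore $O(\gamma^3/(\tau\sqrt m))=O(\gamma)$.

If $i\in I_0$ and $y_i=0$, then $\xi_i^2+s_i^2>1/(\gamma^2m)$. So $|I_0|\le m-m_1+11\gamma^2m$, and $I_0$ contributes at most $(m-m_1)\tau^2+O(\gamma)$ to $F_\tau(z)$. With (5), we conclude that
$$\mathbb EF_\tau(z)-2m\tau^2\le\sigma_*^2\|\xi\|^2+O(\gamma).\tag{6}$$

*Concentration.* Define $\tau_j$ by $m\tau_j^2=j\gamma$, for $1\le j\le\lceil\gamma^{-2}\rceil$. The maximiser in (2) satisfies $2m\tau^2\le\|z\|^2$. When $\|z\|^2\le1/\gamma$ we round it up to this grid, and otherwise we use $T(z)\le\gamma\|z\|^4$. In both cases
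$$T(z)\le\max_j\big(F_{\tau_j}(z)-2m\tau_j^2\big)_++2\gamma+\gamma\|z\|^4 .$$
We have $\mathbb E\|z\|^4=O(1)$, and the Gaussian Poincaré inequality gives $\operatorname{Var}F_\tau(z)\le4\|\Sigma\|\,\mathbb E\|z\|^2=O(\varepsilon)$. So (6) yields $\mathbb ET(z)\le\sigma_*^2\|\xi\|^2+O(\gamma)$.

On the other hand, $\mathbb ET(z)\ge\sigma^2\mathbb E\|z\|^2$ by Proposition 2, and $\mathbb E\|z\|^2=\|\xi\|^2+O(\gamma)$ by (4). ∎

The next lemma is the matrix multiplicative weights argument [1], with every possible outcome of the tests explored.

**Lemma 2 (Calibrated states can be listed).** For fixed $\gamma$ and $0<\varepsilon<1$, a list containing an $\varepsilon$-calibrated state can be computed in polynomial time.

*Proof.* Put $\alpha=\varepsilon/24$. We build a tree whose nodes are sequences $A_1,\dots,A_j$ of signed tests, compressed to $W$. To such a node we attach the state
$$X_j=E_j/\operatorname{tr}E_j,\qquad E_j=\exp\big(\alpha(A_1+\dots+A_j)\big)\ \text{ on }W,$$
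and a rational state $\hat X_j$ within $\varepsilon/12$ of $X_j$ in trace norm. Its children are obtained by appending a test of $\hat X_j$, with either sign.

If $\hat X_j$ is not calibrated, some child satisfies $\langle A_{j+1},X_*-X_j\rangle\ge3\varepsilon/4$. Follow such children for $k$ steps. The Golden–Thompson inequality and $e^{\alpha A}\preceq(1+9\alpha^2)\mathrm{Id}+\alpha A$ give
$$\alpha\sum_{j<k}\langle A_{j+1},X_*\rangle\le\log\operatorname{tr}E_k\le\log(N+1)+\alpha\sum_{j<k}\langle A_{j+1},X_j\rangle+9\alpha^2k.$$
Hence $k\le64\varepsilon^{-2}\log(N+1)$. The number of children is bounded, so the tree has polynomially many nodes down to this depth.

The exponents have norm $O(\log N)$, so each $\hat X_j$ can be computed in polynomial time. The unit vectors in the tests may be replaced by rational approximations, which changes only the constants in (4). ∎

Proposition 3 follows from Lemmas 1 and 2, with $\gamma$ small in terms of $\eta$ and $\sigma^2-\sigma_*^2$.

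*Proof of Theorem 1.* Start from $w=0$. For an $m$-sparse iterate $w$, the residual $r=\|Q(y-w)\|$ can be computed from the input, and $\sigma\|y-w\|\le r\le\|y-w\|$. If $r=0$ we stop.

Otherwise, divide $x$ and $w$ by a rational number in $[r/\sigma,2r/\sigma]$, apply Proposition 3 with $\eta=\sigma/16$, and scale back. Keep the $m$ largest entries of each listed vector. This at most doubles its distance to $y$, so one of the results has residual at most $r/4$. Select the one with the smallest residual and round it, to obtain an $m$-sparse iterate with residual at most $r/2$.

The vector $y$ solves a rational linear system of full column rank, so its entries have polynomial bit length. After polynomially many rounds the support of $w$ therefore contains that of $y$. Solving $x=\Phi y$ on this support returns $y$ exactly. ∎

## 4 Dictionaries where every efficient algorithm can fail

We first hide a satisfying assignment in the only concentrated direction of a subspace. A random linear map will then turn that direction into the error $\xi$ of a prescribed law, and every orthogonal direction into a Gaussian. Throughout, $\mathbb F$ is the field with a prime number $q>3$ of elements.

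**Theorem 3.** There is an absolute constant $\kappa>0$ with the following property. Fix integers $\Delta$ and $b$, and a prime $q$ large enough in terms of $b$. Consider a 3-CNF formula with $n$ variables, $n$ large, at most $\Delta n$ clauses and exactly one satisfying assignment.

In randomised time $2^{O(n/b)}$ one can compute an $\mathbb F$-vector space $G$ of size $2^{\Theta(n/b)}$, an integer $k$, and a rational basis of a subspace $V_0\subset\mathbb R^G$. With probability at least $2^{-O(n/b)}$ they satisfy the following.

- $V_0$ contains the indicator $f_*$ of a $k$-dimensional subspace $L\subset G$, from which the assignment can be computed in time polynomial in $|G|$.
- For all $f\in V_0$ orthogonal to $f_*$ and all $P\subset G$ with $|P|\le q^{k+\kappa}$,
$$\|f_P\|^2\le C_b\,q^{-\kappa/2}\|f\|^2.\tag{7}$$

Here $C_b$ depends only on $b$, and the constants in $O(n/b)$ depend only on $\Delta$.

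We describe the construction and establish its properties before giving the proof.

### 4.1 Encoding the assignment as a matching

Let $h=\lfloor b\log_2q\rfloor$ and $K=3h$. Using a fixed injection $\{0,1\}^h\to\mathbb F^b$, pack the variables into $n'=\lceil n/h\rceil$ *words* $w_1,\dots,w_{n'}\in\mathbb F^b$. Impose one constraint per word, saying that it is a valid code with any unused bits zero, and one per bundle of $h$ clauses. The number $a$ of constraints satisfies $a\log q=O(n/b)$.

Allowing repeated words, constraint $e$ requires that its *tuple* $(w_{i(e,1)},\dots,w_{i(e,K)})$ lies in a relation $R_e\subset\mathcal T=(\mathbb F^b)^K$. Every word occurs in some tuple. The system has exactly one solution, whose tuples we call *true*.

We now turn the search for this solution into a search for a bijection. A related use of guessed multiplicities appears in [8].

**Lemma 3 (Guessing the slots).** A polynomial-time randomised procedure outputs a partition of the constraints into *groups* and, for each group, a set of tuples called its *slots*. With probability at least $q^{-a}$, in every group the constraints share one relation, and their true tuples are distinct and are exactly the slots.

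*Proof.* A *pattern* is a pair consisting of a relation and a tuple. The number of patterns does not depend on $n$. Let $n_\varpi$ count the constraints whose true pattern is $\varpi$, and let $a_R$ count those with relation $R$.

For $\varpi$ with relation $R$, let $c(\varpi)$ be the least power of two not smaller than $\max(1,n_\varpi,a_R/|\mathcal T|)$. Then $\sum_\varpi c(\varpi)\le4a+O(1)$. For each $R$, the function $c$ takes at most $\log_2|\mathcal T|+2$ values.

Guess the function $c$, for which there are $(\log a)^{O(1)}$ possibilities. For each $e$, guess its value $c_e$ at the true pattern of $e$, and draw $j_e$ uniformly from $\{1,\dots,c_e\}$. Group the constraints according to $(R_e,c_e,j_e)$.

If these guesses are correct, constraints with the same true pattern receive distinct indices with probability at least $\prod_\varpi n_\varpi!/n_\varpi^{n_\varpi}\ge\exp(-a)$. Finally, guess which pairs $(\varpi,j)$ occur, among $2^{4a+O(1)}$ possibilities. This determines the slots.

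The success probability is at least $(Cb^2\log^2q)^{-a}$ for an absolute constant $C$. This exceeds $q^{-a}$ for large $q$. ∎

Assume from now on that the procedure has succeeded. Put $D=2a$, and index the coordinates of $\lambda\in\mathbb F^D$ by the constraints $e$ and the slots $\nu$. Define
$$B(\lambda,\lambda')=\sum_e\lambda_e\lambda_e'-\sum_\nu\lambda_\nu\lambda_\nu' .$$
Let $\mathcal Q$ be the set of $\lambda$ such that
$$B(\lambda,\lambda)=0,\qquad B(\lambda,\lambda^2)=0,\qquad B(\lambda,1_g)=0\ \text{ for every group }g.$$
Here products are entrywise, and $1_g$ is the indicator of the constraints and slots of $g$.

On $\mathbb F^{2D}=\mathbb F^D\times\mathbb F^D$ we use the form $[\cdot,\cdot]=B\oplus B$, and we set
$$\mathcal Z=\{(\lambda,\lambda')\in\mathcal Q\times\mathcal Q:\ B(\lambda,\lambda')=0\}.$$
Every $\mu\in\mathcal Z$ satisfies $[\mu,\mu]=0$.

A *matching* is a subspace $\Gamma=\{\lambda:\lambda_e=\lambda_{\pi(e)}\text{ for all }e\}$, where $\pi$ is a bijection from constraints to slots that respects the groups.

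Put $d=b+n'$. For $\zeta=(v,z)\in\mathbb F^b\times\mathbb F^{n'}=\mathbb F^d$ and $1\le l\le K$, define $T_l\zeta\in\mathbb F^D$ by
$$(T_l\zeta)_e=z_{i(e,l)},\qquad(T_l\zeta)_\nu=v\cdot\nu_l,$$
where $\nu_l$ is the $l$-th word of the slot $\nu$. Let
$$U(\Gamma)=\{\zeta\in\mathbb F^d:\ T_l\zeta\in\Gamma\text{ for all }l\}.$$

**Lemma 4 (The solution is the unique best matching).**

1. The $D$-dimensional subspaces contained in $\mathcal Z$ are exactly the spaces $\Gamma\times\Gamma$ with $\Gamma$ a matching.
2. One matching $\Gamma_*$ has $\dim U(\Gamma_*)=b$, and $U_*=U(\Gamma_*)$ determines the solution. All other matchings have $\dim U(\Gamma)<b$.

*Proof.* Matchings lie in $\mathcal Q$. Conversely, a subspace $\Gamma\subset\mathcal Q$ is isotropic for $B$, so its dimension is at most $a$. If the dimension is $a$, then $\Gamma$ equals its $B$-orthogonal complement. It therefore contains every $1_g$ and, by polarising the cubic equation, the product of any two of its elements.

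Thus $\Gamma$ is a unital subalgebra of $\mathbb F^{2a}$. It is spanned by the indicators of a partition into $a$ blocks that refines the groups. By isotropy no block is a singleton, so all blocks are pairs. By isotropy again, each pair consists of a constraint and a slot. So $\Gamma$ is a matching.

A $D$-dimensional subspace of $\mathcal Z$ has two projections contained in $\mathcal Q$. It must then be a product $\Gamma\times\Gamma'$ of matchings, and $B(\Gamma,\Gamma')=0$ forces $\Gamma=\Gamma'$.

For the second claim, $(0,z)\in U(\Gamma)$ implies $z=0$, so $\dim U(\Gamma)\le b$. If equality holds, then $U(\Gamma)=\{(v,(v\cdot w_i)_i):v\in\mathbb F^b\}$ for some words $w_i$. The conditions $T_l\zeta\in\Gamma$ then say that the tuple of each $e$ is the slot $\pi(e)$. So these words are the solution, and $\pi$ is determined because the slots of a group are distinct. Conversely, the solution provides such a $\pi$. ∎

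### 4.2 A subspace with one concentrated direction

Let $\Pi$ be the orthogonal projector onto the functions on $\mathbb F^{2D}$ whose Fourier transform, taken with respect to $[\cdot,\cdot]$, is supported on $\{\mu:[\mu,\mu]=0\}$. The form has $D$ positive and $D$ negative squares, so its Gauss sums equal $q^D$. Completing the square gives the kernel
$$\Pi(\mu,\mu')=q^{-1}\mathbf 1_{\mu=\mu'}+q^{-D}\big(\mathbf 1_{[\mu-\mu',\mu-\mu']=0}-q^{-1}\big).$$
If $\Pi g=g$ and $w$ is supported on $\mathcal Z$, it follows that
$$\langle g,w\rangle^2\le\|g\|^2\langle w,\Pi w\rangle\le\|g\|^2\Big(\frac{\|w\|^2}q+q^{-D}\sum_{[\mu,\mu']=0}w(\mu)w(\mu')\Big).\tag{8}$$

Let $S\subset\mathbb F^d$ contain each point independently with probability $q^{-\lceil d/q^b\rceil}$. Since $|U_*|=q^b$, we have $U_*\subset S$ with probability at least $q^{-d-q^b}$. Define $T_l^*$ by $(T_l^*\lambda)\cdot\zeta=B(\lambda,T_l\zeta)$.

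Put $G=\mathbb F^{2D}\times\mathbb F^d$. We let $V_0$ consist of the real functions $f(\lambda,\lambda',r)$ on $G$ with three properties.

- **(V1)** Each slice $f_r=f(\cdot,\cdot,r)$ is supported on $\mathcal Z$ and satisfies $\Pi f_r=f_r$.
- **(V2)** $f(\lambda,\lambda',\,tr+\sum_lt_lT_l^*\lambda)=f(\lambda,\lambda',r)$ for all $t\ne0$ and $t_1,\dots,t_K$ in $\mathbb F$.
- **(V3)** For each $(\lambda,\lambda')$, the Fourier transform of $f(\lambda,\lambda',\cdot)$ is supported on $S$.

These are rational linear conditions. For (V3), this holds because the Fourier coefficients of a dilation-invariant function are rational combinations of its values.

If $U_*\subset S$, then $V_0$ contains the indicator $f_*$ of
$$L=\Gamma_*\times\Gamma_*\times U_*^\perp,\qquad k=\dim L=D+d-b.$$
Indeed, $\Gamma_*\times\Gamma_*$ is its own orthogonal complement, $T_l^*\Gamma_*\subset U_*^\perp$, and the indicator of $U_*^\perp$ has Fourier support $U_*$.

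Each of the next three lemmas uses one of (V1)–(V3). We take $0<\kappa<1$ to be a sufficiently small absolute constant. All constants in $O(\kappa)$ are absolute.

We first need a special case of Talagrand's theorem on random restrictions of operators [19], which extends Bourgain's $\Lambda(p)$ theorem [5].

> For each $\varrho\in[2,\infty)$ there is a constant $A_\varrho$ with the following property. Fix $C>0$ and $0<\gamma\le1$, and let $M$ be large enough. Let $g_1,\dots,g_M$ be real functions on a probability space, bounded by one in absolute value. Let $S$ contain each index independently, with a common probability at most $M^{-\gamma}$. Then
> $$\mathbb E\sup_\psi\sum_{i\in S}\langle\psi,g_i\rangle^2\le A_\varrho/\gamma,$$
> where $\psi$ ranges over the functions with $\|\psi\|_{\varrho/(\varrho-1)}\le1$ and $\sum_{i\le M}\langle\psi,g_i\rangle^2\le C$.

**Lemma 5 (The energy cannot sit on too few slices).** Conditionally on $U_*\subset S$, the following holds with probability at least $1/2$. For all $f\in V_0$ and all $R\subset\mathbb F^d$ with $|R|\le q^{d-b-\kappa}$,
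$$\sum_{r\in R}\|f_r\|^2\le C_b'\,q^{-\kappa/2}\|f\|^2,$$
where $C'_b$ depends only on $b$.

*Proof.* In this proof $\mathbb F^d$ carries the uniform probability measure. Take $\varrho=4(b+1)/\kappa$, $\gamma=q^{-b}$, $\delta=q^{-b-\kappa}$ and $C=1/\delta$. Apply Talagrand's theorem separately to the real and imaginary parts of the characters. Conditioning adds at most $q^b$ characters to $S$. By Markov's inequality, with probability at least $1/2$,
$$\sum_{\zeta\in S}|\hat\psi(\zeta)|^2\le(4A_\varrho+1)q^b\qquad\text{whenever }\|\psi\|_{\varrho/(\varrho-1)}\le1\text{ and }\|\psi\|_2^2\le C.$$

Let $g$ be real with Fourier support in $S$, and suppose $g_R\neq0$. By Hölder's inequality, $\psi=\delta^{1/\varrho-1/2}g_R/\|g_R\|_2$ satisfies both norm bounds. Hence
$$\|g_R\|_2^2=\delta^{1-2/\varrho}\langle g,\psi\rangle^2\le(4A_\varrho+1)q^b\delta^{1-2/\varrho}\|g\|_2^2\le(4A_\varrho+1)q^{-\kappa/2}\|g\|_2^2.$$
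Apply this to $g=f(\lambda,\lambda',\cdot)$ and sum over $(\lambda,\lambda')$. ∎

Next we use the path lemma from the proof of the Balog–Szemerédi–Gowers theorem [11, Section 5]. Consider a bipartite graph with two parts of size $M$ and with $\alpha M^2$ edges. Its parts have subsets of size at least $\alpha M/8$, such that any two vertices, one from each subset, are joined by at least $2^{-12}\alpha^5M^2$ walks of length three.

**Lemma 6 (A concentrated slice reveals a matching).** Let $g=\Pi g$ be supported on $\mathcal Z$, and let $|P|\le q^{D+2\kappa}$. Then either $\|g_P\|^2\le3q^{-\kappa/2}\|g\|^2$, or else $|P|\ge q^{D-O(\kappa)}$ and
$$\|g_P\|^2\le3q^{-\kappa/2}\|g\|^2+q^{D+O(\kappa)}c^2,$$
where $c$ is the mean of $g$ over $\Gamma\times\Gamma$ for some matching $\Gamma$.

*Proof.* We may assume $P\subset\mathcal Z$. Write $I(X,Y)$ for the number of pairs in $X\times Y$ that are orthogonal for $[\cdot,\cdot]$. By Plancherel's identity,
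$$I(X,Y)\le|X||Y|/q+q^D\sqrt{|X||Y|}.\tag{9}$$

We claim that if $I(P,P)\ge q^{2D-\kappa}$, then some $\Gamma\times\Gamma$ contains at least $q^{D-O(\kappa)}$ points of $P$. Apply the path lemma to the orthogonality graph on two copies of $P$. It gives sets $P',P''$ of size at least $q^{D-O(\kappa)}$, with at least $q^{2D-O(\kappa)}$ walks between any $\mu\in P'$ and $\mu'\in P''$.

The number of these walks is $I(X,Y)$, where $X=P\cap\mu'^\perp$ and $Y=P\cap\mu^\perp$. Suppose that $[\mu,\mu']\ne0$. Then $X+\mathbb F\mu$ has $q|X|$ elements, and $I(X+\mathbb F\mu,Y)=q\,I(X,Y)$. So (9) gives
$$I(X,Y)\le|P|^2/q+q^{D-1/2}|P|\le q^{2D-1/2+O(\kappa)},$$
which is a contradiction for small $\kappa$.

The spans of $P'$ and $P''$ are therefore orthogonal. Each has more than $q^{D-1}$ elements, so both have dimension $D$. The equations of $\mathcal Z$ have degree at most three, and they vanish on more than a fraction $3/q$ of the span of $P'$. By the Schwartz–Zippel lemma they vanish on the whole span. Lemma 4 now proves the claim.

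Apply the claim repeatedly, each time removing the points it finds. This covers $P$ by at most $q^{O(\kappa)}$ spaces $\Gamma\times\Gamma$ and a remainder $P_0$ with $I(P_0,P_0)<q^{2D-\kappa}$.

For the remainder, take $w=g_{P_0}$ in (8) and bound the sum using the Frobenius norm. This gives $\|g_{P_0}\|^2\le2q^{-\kappa/2}\|g\|^2$. If no space was removed, the first alternative holds.

For each removed space $H=\Gamma\times\Gamma$, take $w=(g-c)_H$, where $c$ is the mean of $g$ over $H$. The sum in (8) vanishes and $\langle g,w\rangle=\|w\|^2$. Hence $\|g_H\|^2\le\|g\|^2/q+q^Dc^2$. Adding these bounds and keeping the largest $c^2$ gives the second alternative. ∎

**Lemma 7 (The revealed matchings carry little energy).** Let $f\in V_0$ be orthogonal to $f_*$. For each $r$ in a set $R\subset\mathbb F^d$, choose a matching $\Gamma_r$, and let $c(r)$ be the mean of $f_r$ over $\Gamma_r\times\Gamma_r$. Then
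$$q^D\sum_{r\in R}c(r)^2\le\frac{3(1+|R|q^{b-d})}{q-1}\|f\|^2 .$$

*Proof.* Put $c=0$ outside $R$. Let $\psi(\lambda,\lambda',r)$ equal $c(r)$ if $r\in R$ and $\lambda,\lambda'\in\Gamma_r$, and zero otherwise. The left hand side is $\|\psi\|^2=\langle f,\psi\rangle$.

Let $A$ be the average over the substitutions in (V2). It is an orthogonal projector that fixes $f$ and $f_*$. Therefore
$$\|\psi\|^4\le\|f\|^2\big(\langle\psi,A\psi\rangle-\langle\psi,f_*\rangle^2/q^k\big).\tag{10}$$
Write $\psi=\sum_\Gamma\psi_\Gamma$ and $c=\sum_\Gamma c_\Gamma$, according to the value of $\Gamma_r$.

*Cross terms.* Each substitution is a bijection $(\lambda,r)\mapsto(\lambda,r')$ that leaves $\lambda'$ unchanged. If $\Gamma_r\ne\Gamma_{r'}$, at most $q^{a-1}$ values of $\lambda'$ lie in both. By the Cauchy–Schwarz inequality over $(\lambda,r)$,
$$\sum_{\Gamma\ne\Gamma'}\langle\psi_\Gamma,A\psi_{\Gamma'}\rangle\le q^{a-1}q^a\|c\|^2=\|\psi\|^2/q.$$

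*Diagonal terms.* Let $\bar c_\Gamma(r)$ be the average of $c_\Gamma(tr)$ over $t\neq0$. Averaging over the translations in (V2), and over $\lambda\in\Gamma$, multiplies the Fourier coefficient at $\zeta$ by
$$\mathbb P_{\lambda\in\Gamma}\big(B(\lambda,T_l\zeta)=0\text{ for all }l\big).$$
This probability is $1$ on $U(\Gamma)$ and at most $1/q$ elsewhere. Hence
$$\langle\psi_\Gamma,A\psi_\Gamma\rangle\le\frac{\|\psi_\Gamma\|^2}q+\frac{q^D}{|U(\Gamma)^\perp|}\sum_E\Big(\sum_{r\in E}\bar c_\Gamma(r)\Big)^2,\tag{11}$$
where $E$ runs over the cosets of $U(\Gamma)^\perp$. Note that $q^D\|c_\Gamma\|_1^2\le|R|\,\|\psi_\Gamma\|^2$.

Suppose first that no $\Gamma_r$ equals $\Gamma_*$. By Lemma 4, $|U(\Gamma)^\perp|\ge q^{d-b+1}$ in every term. So (10) and (11) give
$$\|\psi\|^2\le(2+|R|q^{b-d})\|f\|^2/q.$$

Suppose next that every $\Gamma_r$ equals $\Gamma_*$. The zero coset contributes exactly $\langle\psi,f_*\rangle^2/q^k$ to (11), which cancels in (10). Any other coset $E$ has $q-1$ distinct dilates, so $|\sum_{r\in E}\bar c(r)|\le\|c\|_1/(q-1)$. Hence
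$$\|\psi\|^2\le(1+|R|q^{b-d})\|f\|^2/(q-1).$$

In general, split $R$ into two parts of these kinds and add the bounds. ∎

*Proof of Theorem 3.* We have $|G|=q^{4a+d}=2^{\Theta(n/b)}$, and $V_0$ is computed by linear algebra. With probability at least $2^{-O(n/b)}$, Lemma 3 succeeds, $U_*\subset S$, and the conclusion of Lemma 5 holds. Then $f_*\in V_0$, and its support determines $U_*$ and hence the assignment.

Take $f$ and $P$ as in (7), and let $P_r$ be the slices of $P$. At most $q^{d-b-\kappa}$ values of $r$ have $|P_r|>q^{D+2\kappa}$, and Lemma 5 bounds their total energy.

Apply Lemma 6 to all the other slices. Its second alternative is needed only on a set $R$ with
$$|R|\le|P|\,q^{-D+O(\kappa)}\le q^{d-b+O(\kappa)}.$$
Lemma 7 then gives
$$\|f_P\|^2\le\big((C_b'+3)q^{-\kappa/2}+q^{-1+O(\kappa)}\big)\|f\|^2,$$
which is (7) for small $\kappa$. ∎

### 4.3 From the subspace to a dictionary

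*Proof of Theorem 2.* Suppose that $\mathrm{Rec}(\sigma^2)$ has a polynomial-time algorithm on the stated projectors, with $\sigma^2<\sigma_*^2$. Choose a law with $J=J(\theta,Y)>\sigma^2$, and put $\pi_0=\mathbb P(Y\ne0)$.

The maximum in (3) is attained at some $\tau\le\tau_0=(\mathbb E\xi^2/2\pi_0)^{1/2}$. So $J$ is continuous in the probabilities and in the nonzero values of $Y$, and we may take these to be rational.

Fix $\Delta$ and $b$, and apply Theorem 3 with $q$ large. Assume that its conclusions hold. Below, $o(1)$ denotes a quantity that tends to zero as $q\to\infty$, uniformly in large $n$.

*The random map.* Draw $\omega\in\mathbb R^G$ as follows.

1. Draw $\theta$ from the law.
2. Draw a uniform affine map $G\to\mathbb F^k$, and let $\mathcal A$ be its zero set.
3. On $\mathcal A$, let the entries of $\omega$ be independent copies of $\xi$ given $\theta$. Elsewhere, let them be zero.

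The events $\{g\in\mathcal A\}$, for $g\in G$, are pairwise independent with probability $q^{-k}$. In particular,
$$\mathbb E\langle\omega,f\rangle^2=q^{-k}\|f\|^2\,\mathbb E\xi^2.\tag{12}$$
With probability at least $1-1/(q-1)$, the set $\mathcal A$ meets $L$ in exactly one point. In that case $\langle\omega,f_*\rangle$ is a copy of $\xi$ given $\theta$.

*The other directions become Gaussian.* Take $f\in V_0$ with $\|f\|^2=q^k$. Write $f=f_*\cos\varphi+f'\sin\varphi$, where $f'\in V_0$ is orthogonal to $f_*$ and $\|f'\|^2=q^k$. (The second term is omitted if $f=\pm f_*$.)

The set $P=L\cup\{|f'|>q^{-\kappa/4}\}$ has at most $q^{k+\kappa}$ points. By (7) and (12), $\mathbb E\langle\omega,f'_P\rangle^2=o(1)$.

Put $f''=f'-f'_P$. By pairwise independence, $\sum_{g\in\mathcal A}f''(g)^2$ has mean $1-o(1)$ and variance at most $q^{-\kappa/2}$. Given $\theta$ and $\mathcal A$, the variable $\langle\omega,f''\rangle$ is a sum of independent centred terms of size $o(1)$. It is also independent of $\langle\omega,f_*\rangle$, because $f''$ vanishes on $L$. The central limit theorem therefore gives
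$$\mathbb E\min(\langle\omega,f\rangle^2,\tau^2)=\mathbb E\min(X_\varphi^2,\tau^2)+o(1),\tag{13}$$
uniformly in $f$ and in $\tau\le\tau_0$.

*The dictionary.* Draw $N=|G|^6$ independent copies $(\theta_i,\omega_i)$, and let $\Omega$ be the matrix with rows $\omega_i$.

For $\|f\|^2=q^k$ and $\tau\le\tau_0$, the integrands in (12) and (13) are bounded by $O(|G|^2)$. They are also Lipschitz in $(f,\tau)$, with constants polynomial in $|G|$. Apply Hoeffding's inequality on a net of size $\exp(O(|G|\log|G|))$. With probability at least $0.9$, all the corresponding empirical means are within $1/q$ of their expectations.

Put $m=\lceil(\pi_0+3/q)N\rceil$. For $z=\Omega f$, formulas (2), (3), (12) and (13) now give
$$T(z)\ge N\big(J\,\mathbb E\xi^2-o(1)\big),\qquad\|z\|^2=N\big(\mathbb E\xi^2+o(1)\big).$$
For $q$ large, $\Omega$ is thus injective on $V_0$, and $T(z)\ge\sigma^2\|z\|^2$ for all $z\in V=\Omega V_0$.

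Let $\Phi$ be the orthogonal projector onto $V^\perp$. It is rational, its null space has dimension at most $|G|<m$, and $\sigma^2_{2m}(\Phi)\ge\sigma^2$ by Proposition 2.

*The data.* Put
$$u_i=\mathbb E[Y\mid\theta=\theta_i],\qquad y=u+\Omega f_*,\qquad x=\Phi u=\Phi y.$$
The vector $x$ can be computed without knowing the assignment. The entries of $y$ are independent, and each is nonzero with probability at most $\pi_0+1/(q-1)$. So $y$ is $m$-sparse with probability at least $0.9$.

The supposed algorithm then returns $y$ with probability $2/3$. From $y-u$ we obtain $f_*$ and then the assignment.

*Conclusion.* Run this reduction with a time limit, check the assignment it produces, and repeat $2^{O(n/b)}$ times. The total time is $2^{O(n/b)}$, with a constant that does not depend on $b$. Since $b$ is arbitrary, for every $\Delta$ and $c>0$ we can solve uniquely satisfiable formulas with $\Delta n$ clauses in time $O(2^{cn})$.

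The sparsification lemma [14] writes a formula as a disjunction of $2^{cn}$ formulas on the same variables, each with $O_c(n)$ clauses. It preserves the property of having at most one solution, so the restriction on the number of clauses can be dropped. By [7], if Unique 3-SAT is solvable in time $O(2^{cn})$ for every $c>0$, then so is 3-SAT, by randomised algorithms. This contradicts rETH. ∎

## 5 Estimates of the threshold

*Proof of Proposition 1.* **Upper bound.** Take $\tan\varphi=1/3$. For any event $A$ with $\mathbb P(A)\le2\,\mathbb P(Y\ne0)$, the numerator in (3) is at most $\mathbb E[X_\varphi^2;A^c]$. It is therefore enough to find, conditionally on each $\theta$, such an event with $\mathbb E[X_\varphi^2;A^c]\le\frac2{15}s^2$.

We may assume that $s=1$ and $u=\mathbb EY\ge0$. By the Cauchy–Schwarz inequality, $\pi_0=\mathbb P(Y\ne0)$ is at least $u^2/(1+u^2)$. If $u\ge1$, let $A$ be the whole space.

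Otherwise, choose $t$ with $\mathbb P(Z<t)=u^2$, and put $A=\{Y\ne0\}\cup\{Z<t\}$. Then $\mathbb P(A)=\pi_0+(1-\pi_0)u^2\le2\pi_0$. Lemma 8 (in the Appendix) and Jensen's inequality give
$$\mathbb E[(u-Z/3)^2;\,Z<t]\ge u^2\big(u+(1-u^2)/2\big)^2\ge u^2-u^2(1-u)^2.$$
Since $\xi=-u$ when $Y=0$, we obtain
$$\mathbb E[X_\varphi^2;A^c]\le\frac{1+9u^2(1-u)^2}{10(1+u^2)}\le\frac2{15}.$$
The last step uses $\sqrt{27}\,u(1-u)\le(4+6u)/5\le\sqrt{1+4u^2}$.

**Lower bound.** Let $\theta$ be constant, and let $Y$ be a Bernoulli$(1/9)$ variable scaled to have variance one. When $Y=0$, the variable $X_\varphi$ equals $X'=Z\sin\varphi-\cos\varphi/\sqrt8$. By continuity we may assume $\sin\varphi\neq0$.

Choose $\tau$ so that $E=\{|X'|\le\tau\}$ has probability $3/4$. Discarding the contribution of $Y\ne0$ shows that the numerator in (3) is at least $\frac23\mathbb E[X'^2\mid E]$.

Among events of probability $3/4$, the modulus of $\mu=\mathbb E[Z\mid E]$ is largest for a half-line, and $\operatorname{Var}(Z\mid E)$ is smallest for a centred interval. This gives $|\mu|\le0.43$ and $\operatorname{Var}(Z\mid E)\ge0.36$. Hence
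$$\mathbb E[X'^2\mid E]\ge\big(\mu\sin\varphi-\cos\varphi/\sqrt8\big)^2+0.36\sin^2\varphi\ge0.075.$$
For the last step, the difference is a quadratic form in $(\cos\varphi,\sin\varphi)$ with positive diagonal and determinant $0.01425-0.075\mu^2>0$. Thus $J\ge1/20$. ∎

A rough numerical evaluation over two-point laws suggests a value near $0.10$, reached when $\mathbb P(Y\ne0)$ is about $1/6$. This estimate is not certified, and none of our results depends on it.

*Proof of Corollary 1.* The function $\eta\mapsto\eta^{2/p}+1-\frac2p(1-\eta)$ is increasing. For $p=5/6$ it is positive at $91/180$, and for $p=1/3$ it is negative at $19/24$. By (1), $\sigma^2(5/6)>2/15$ and $\sigma^2(1/3)<1/20$. The claims follow from the monotonicity of $\sigma^2(p)$, Proposition 1, and Theorems 1 and 2. ∎

*Proof of Corollary 2.* If $\dim\mathcal N(\Phi)<2m$, some nonzero $2m$-sparse vector is orthogonal to $\mathcal N(\Phi)$. As in [9, Proposition 1], the smallest $\delta_{2m}$ over all rescalings of a tight $\Phi$ is then
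$$\frac{1-\sigma^2_{2m}(Q)}{1+\sigma^2_{2m}(Q)}.$$
For $\delta<\delta_*$, apply Theorem 1 to $Q$. For $\delta>\delta_*$, apply Theorem 2 with $\sigma^2$ close to $\sigma_*^2$, and rescale the projectors by a rational approximation of the optimal factor. ∎

## 6 Discussion

For unit spectral norm dictionaries there are three different thresholds on $\sigma^2_{2m}$.

- Sparse representations are unique above $0$.
- They can be computed in polynomial time above $\sigma_*^2$ and, under rETH, not in general below it.
- They are always found by $\ell^1$ minimisation above $3-2\sqrt2$.

Davies and Gribonval stressed that a guarantee for a nonconvex cost function need not be a guarantee for an algorithm. Corollary 1 makes this quantitative. Part of the gain promised by $p<1$ is available in polynomial time. Under rETH, the rest is out of reach of every efficient method, including any efficient reweighting scheme.

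The algorithm of Section 3 is not practical. It explores a tree whose size has a very large exponent, and the exponent grows as $\sigma^2$ approaches $\sigma_*^2$. We have treated exact data only, and we say nothing about the boundary case $\sigma^2=\sigma_*^2$. We also do not know whether a single two-point law attains the supremum in (3).

Finally, Theorem 1 uses the bound on the spectral norm in an essential way, through Proposition 2. For arbitrary dictionaries described only by $\delta_{2m}$, Corollary 2 still excludes efficient recovery beyond $\delta_*$ under rETH. The threshold for that larger class may be smaller, and it is not determined here.

## Appendix

**Lemma 8.** If $Z$ is a standard Gaussian variable and $\rho=\mathbb P(Z<t)$, then $\mathbb E[-Z;Z<t]\ge\frac32\rho(1-\rho)$.

*Proof.* The left hand side is the Gaussian density at $t$. As a function $I(\rho)$ it is symmetric about $1/2$ and satisfies $I''=-1/I$. So $D(\rho)=I(\rho)-\frac32\rho(1-\rho)$ has $D''=3-1/I$.

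On the central interval where $I\ge1/3$, the function $D$ is convex and symmetric. It is therefore at least $D(1/2)=(2\pi)^{-1/2}-3/8>0$ there. On the two outer intervals it is concave with nonnegative values at the endpoints, since $D(0)=D(1)=0$. ∎
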